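# Characterizing Non-uniform Distribution-specific Learnability from Hardness on a Single Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask on which distributions constant depth circuits and Boolean formulas can be learned efficiently. All learners in this paper are non-uniform: they are polynomial size circuits that may depend on the distribution.

For $AC^0$ we assume that some fixed depth is hard to predict weakly with membership queries on the uniform distribution, at all large input lengths. Kharitonov derived this from the sub-exponential hardness of factoring. Under this assumption we obtain characterizations for *every* distribution. $AC^0$ is weakly predictable with membership queries if and only if its statistical query dimension is polynomial at every depth, and then one random example suffices. It is predictable to every constant error if and only if table lookup on logarithmically many of its own members achieves this. More generally, for any efficiently computable class, super-polynomial statistical query dimension becomes computational hardness once a fixed number of layers is added. Renyi entropy cannot replace these criteria.

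For Boolean formulas we need no assumption. If formulas are weakly predictable with membership queries on one distribution of super-logarithmic Renyi entropy, then they are predictable to any error, from random examples alone, on every distribution sampled by polynomial size formulas.

## 1 Introduction

The first cryptographic hardness results for Boolean formulas [15, 1] used distributions built for the purpose. Kharitonov [16] showed that this was unnecessary. If factoring is hard, formulas are not weakly predictable, even with membership queries, on any distribution of Renyi entropy $\omega(\log n)$. Under a sub-exponential assumption he also proved $AC^0$ hard on the uniform distribution. He noted that the second result was known to extend only to some of the other distributions.

Two questions remain. On exactly which distributions is $AC^0$ hard? And is the hardness of formulas on all these distributions a consequence of cryptography, or does hardness on one distribution already force it?

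Work on the first question has treated particular distributions. There are quasi-polynomial algorithms for the uniform distribution [17] and for certain graphical models [11], and conditional lower bounds at small depth for product distributions [9]. The general theories measure other resources. Metric entropy governs the number of examples [2], and statistical query (SQ) dimension governs weak learning by statistical queries [5]. Large SQ dimension does not by itself imply computational hardness, as parity functions show.

On the second question, natural proofs yield learners with membership queries on the uniform distribution [7] and, for general circuits, on samplable distributions [3]. Learners from random examples follow from algorithms for time-bounded Kolmogorov complexity [12]; see the survey [13]. Ding, Jain, and Komargodski [10] recently converted weak pseudo-random functions in $NC^1$ into strong ones. Their construction generates new keys as it runs. Worst-case hardness of learning supplies no way to generate hard concepts.

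We answer both questions for non-uniform learners, within the limits stated below.

First, assume that $AC^0$ is hard on the uniform distribution (Hypothesis U of Section 3.2). We show that on any distribution, a super-polynomial SQ lower bound for an efficiently computable class gives hardness against all polynomial size learners, even with membership queries, once a fixed number of layers is added (Theorem 1). Hence SQ dimension characterizes weak prediction of $AC^0$ on every distribution (Theorem 3). Table lookup characterizes prediction to every constant error in the same way (Theorem 4). The hypothesis is necessary for Theorem 3, apart from the difference between infinitely many and all large input lengths.

These criteria differ from entropy. There is a distribution of Renyi entropy $\omega(\log n)$ on which all of $AC^0$ is predictable to every constant error. Under Hypothesis U there is also, for every $d$, a distribution of the same entropy on which depth $d$ is predictable in this sense and depth $d+O(1)$ is not even weakly predictable (Theorem 5).

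Second, we prove an unconditional equivalence for formulas (Theorem 2). Weak prediction with membership queries on any one distribution of entropy $\omega(\log n)$ is equivalent to accurate prediction from random examples on every fixed distribution sampled by polynomial size formulas. Thus the non-uniform version of Kharitonov's theorem on formulas holds under an assumption that is also necessary.

Both parts rely on the diagonalization of [16]: to defeat one polynomial size learner, a pseudo-random function on a domain of polynomial size is enough.

Logarithms are binary, and $H$ denotes Shannon entropy. Constant depth circuits have $\wedge$ and $\vee$ gates of unbounded fan-in over literals, and their size is the number of gates. Formulas have fan-in two $\wedge$ and $\vee$ gates over literals and constants, and their size is the number of leaves. In both models a function and its complement have the same complexity. All other circuits have fan-in two.

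## 2 The Learning Model

### 2.1 Concepts and distributions

A *class* $\mathcal C$ is a family of non-empty sets $\mathcal C_{n,s}$, for $s\ge n\ge2$, of Boolean functions on $\{0,1\}^n$ that have circuits of size $s^{O(1)}$. Our main examples are the formulas of size at most $s$ and the class $AC^0_d$ of circuits of depth at most $d$ and size at most $s$. Each has $2^{O(s^2)}$ members.

A distribution $D$ is a sequence of distributions $D_n$ on $\{0,1\}^n$. It need not be samplable. For a random variable $X$, let $\mathrm{cp}(X)$ be the probability that two independent copies agree. Every value of $X$ has probability at most $\sqrt{\mathrm{cp}(X)}$. The *Renyi entropy* is $-\log\mathrm{cp}(X)$, and $D$ is *non-trivial* if $D_n$ has Renyi entropy $\omega(\log n)$.

We call $D$ *formula-samplable* if $D_n$ is the image of $n^{O(1)}$ uniform bits under a map whose output bits have formulas of size $n^{O(1)}$.

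### 2.2 Prediction with and without queries

We use the prediction model of [16] in non-uniform form. A *predictor* is a randomized circuit. It receives independent examples $(x,f(x))$ with $x\sim D_n$, and a predictor *with queries* may also evaluate the target $f$ at adaptively chosen points. It then receives an independent challenge $x\sim D_n$ and guesses $f(x)$, making no further query. Its *error* is the probability of a wrong guess. A predictor of size $T$ uses at most $T$ examples and queries in total. It may depend on $D_n$, but not on $f$.

A class $\mathcal C$ is:

- *weakly predictable* on $D$ if, for some positive integer $c$ (the *exponent*) and all $s\ge n$, some predictor of size $s^c$ has error at most $\frac12-s^{-c}$ on every $f\in\mathcal C_{n,s}$;
- *predictable to every constant error* if, for each fixed $\epsilon>0$, error at most $\epsilon$ is achieved in size $s^{c(\epsilon)}$;
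- *strongly predictable* if, for some $c$ and all $0<\epsilon<\frac12$, error at most $\epsilon$ is achieved in size $(s/\epsilon)^c$.

We say that $AC^0$ has one of these properties if each $AC^0_d$ does. The exponent may depend on $d$.

## 3 Generators from Hardness of Learning

Two random strings are *$T$-indistinguishable* if no circuit of size $T$ distinguishes them with advantage greater than $1/T$. An *$(m,T)$-generator* is a random function $g:\{0,1\}^m\to\{0,1\}$ whose truth table is $T$-indistinguishable from a uniform string. We do not require that $g$ can be sampled efficiently.

### 3.1 Background

We use two standard facts. Randomness that is independent of a test's input can be fixed by averaging, whether or not it is samplable. Also, a test that distinguishes $N$ bits from uniform with advantage $\delta$ yields a circuit of essentially the same size that guesses some bit from the earlier ones with probability at least $\frac12+\delta/N$ [26]. This remains true in the presence of side information.

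The first lemma is the minimax argument of Lipton and Young [18], applied to learning in [21, 22].

**Lemma 1** *Let $F$ be a set of at most $2^b$ functions, $b\ge1$, and let $0<\eta<1$. Suppose every distribution on $F$ admits a predictor of size $T$ with average error at most $\epsilon$. Then a predictor of size $O(Tb/\eta^2)$ has error at most $\epsilon+\eta$ on every member of $F$. This holds both with and without queries.*

**Proof:** By the minimax theorem, some distribution on predictors of size $T$ has error at most $\epsilon$ on every $f\in F$. Draw $k=\Theta(b/\eta^2)$ of them, with $k$ a power of two. By Hoeffding's inequality and a union bound, some outcome has mean error at most $\epsilon+\eta$ on every $f$. Run all $k$ predictors and output the answer of a random one. ∎

We need Yao's XOR lemma for a bit that is not determined by the guesser's input. The proof follows the method of [25].

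**Lemma 2** *There is a constant $c_0$ with the following property. Let $Z$ be a random string, $\beta$ a jointly distributed bit, and $T,1/\eta\ge2$ integers. Suppose every circuit of size $(T/\eta)^{c_0}$ errs with probability at least $\epsilon$ in guessing $\beta$ from $Z$. Then, for $\tau$ independent copies, no circuit of size $T$ guesses $\beta_1\oplus\dots\oplus\beta_\tau$ from $Z_1,\dots,Z_\tau$ with probability above*
$$\tfrac12+(1-2\epsilon+\eta)^\tau+\tau\eta .$$

**Proof:** Write bits as $\pm1$. We construct a function $p$ with values in $[-1,1]$ such that
$$|E[(\beta-p(Z))A(Z)]|\le\eta$$
for every circuit $A$ of size $T$ and for $A=\mathrm{sign}\,p$, where $\mathrm{sign}\,0=1$.

Start with $p=0$. While some $A$ violates the inequality, add $\pm\eta A$ to $p$, with the sign of the violation, and truncate to $[-1,1]$. Each step lowers $E(\beta-p)^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ steps. The values of $p$ are multiples of $\eta$, and $\mathrm{sign}\,p$ has a circuit of size $(T/\eta)^{O(1)}$. Therefore
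$$E|p|\le E[\beta\,\mathrm{sign}\,p]+\eta\le1-2\epsilon+\eta .$$

Now let $A$ have size $T$. In $E[A(Z_1,\dots,Z_\tau)\prod_i\beta_i]$, replace each $\beta_i$ in turn by $p(Z_i)$. Fixing the other copies shows that each replacement changes the expectation by at most $\eta$. The final expectation is at most $(E|p|)^\tau$. ∎

The next lemma abstracts the reduction in Section 4 of [16].

**Lemma 3** *Let $h:\{0,1\}^n\to\{0,1\}^m$ have a circuit of size $S$. Suppose the values of $h(D_n)$ that have probability at most $\theta$ carry total mass $\alpha$. Let $g$ be an $(m,T')$-generator, where $T'\ge c_1T(S+2^m)$ for a suitable absolute constant $c_1$. Then every predictor of size $T$ with queries has error at least*
$$\frac{\alpha-T\theta}{2}-\frac1{T'}$$
*on $g\circ h$, for some $g$ in the support of the generator.*

**Proof:** Given a table $z$, a test runs the predictor on the target $x\mapsto z_{h(x)}$ and accepts if the guess is wrong. Once the example points, challenge and coins are fixed, the test has size at most $T'$.

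Suppose $z$ is uniform. The examples and queries reveal at most $T$ positions of $z$, and these are independent of the challenge $x$. With probability at least $\alpha-T\theta$, the position $h(x)$ is not among them. In that case $z_{h(x)}$ is uniform given the predictor's view. So the test accepts with probability at least $(\alpha-T\theta)/2$. On the table of $g$ this probability drops by at most $1/T'$. ∎

### 3.2 A Generator of Constant Depth

**Hypothesis U** *There are positive integers $d_0$ and $a$ such that, for every $c$ and all large $n$, no predictor of size $n^c$ with queries has error at most $\frac12-n^{-c}$ on the uniform distribution for all $n$-variable circuits of depth $d_0$ and size $n^a$.*

Theorem 9 of [16] gives Hypothesis U when its assumption is made against circuits: for some $\gamma>0$ and all large $n$, every circuit for factoring random $n$-bit Blum integers has a ratio of size to success probability of at least $2^{n^\gamma}$. We use nothing else about factoring.

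Put $d_1=d_0+6$ and $a_1=a+3$. The following construction is the Nisan–Wigderson generator [20], with its advice supplied by queries as in [7, 21]. What matters is that $d_1$ and $a_1$ do not depend on $A$ or $c$.

**Lemma 4** *Assume U. For all positive integers $A,c$, all large $s$, and all $m\le A\log s$, there is an $(m,s^c)$-generator supported on circuits of depth $d_1$ and size $s^{a_1}$.*

**Proof:** Let $c'$ be large in terms of $A$ and $c$. By U and Lemma 1, there is a distribution $\mu$ on $s$-variable circuits of depth $d_0$ and size $s^a$ against which every predictor of size $s^{c'}$ has average error above $\frac12-s^{-c'}$.

Let $\mathbb F$ be the field of order $2^{\lceil\log s\rceil}$, and fix distinct $\alpha_1,\dots,\alpha_s\in\mathbb F$. Encode $z\in\{0,1\}^m$, injectively and linearly over $\mathbb F_2$, as a polynomial $p_z$ of degree less than $A$. Choose $f\sim\mu$ and independent uniform tables $R_i:\mathbb F\to\{0,1\}$. Define
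$$X(z)=\big(R_1(p_z(\alpha_1)),\dots,R_s(p_z(\alpha_s))\big),\qquad g(z)=f(X(z)).$$
Each bit of $p_z(\alpha_i)$ is a parity of at most $\lceil\log s\rceil^2$ bits, so it has depth 4 and size $O(s\log s)$. Each table has depth 2 and size $O(s)$. This gives the stated bounds on $g$.

Suppose $g$ is not a generator. Then for some $z$, a circuit of size $O(s^c)$ guesses $g(z)$ from the earlier values with probability at least $\frac12+s^{-c-A}$. By averaging, fix all table entries other than the $s$ entries forming $x=X(z)$. The string $x$ remains uniform and independent of $f$.

For $z'\ne z$, the polynomials $p_z$ and $p_{z'}$ agree at fewer than $A$ points. So $X(z')$ depends on fewer than $A$ bits of $x$. A predictor can query $f$ in advance at all possible values of all these strings, at most $2^{m+A}$ points. On challenge $x$ it selects the right answers and guesses $f(x)$. Its size is $s^{O(c+A)}$, which contradicts the choice of $\mu$. ∎

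### 3.3 A Generator Computed by Formulas

For formulas we can start from a much weaker kind of hardness. Call a distribution $P$ on $\{0,1\}^n$, with $n\le w$, *$(w,K)$-hard* if both of the following hold.

1. $P$ is the law of $S(u)$ for uniform $u\in\{0,1\}^w$, where each bit of $S$ has a formula of size at most $w$.
2. No predictor of size $w^K$ without queries has error at most $1/w$ on $P$ for all formulas of size at most $w$.

We first obtain a synthesizer in the sense of Naor and Reingold [19], except that its keys need not be samplable. The passage from unpredictable labels to pseudo-random bits goes back to [6].

**Lemma 5** *There is an absolute constant $e$ such that, for every positive integer $c$, some $K$ has the following property for all large $w$. If a $(w,K)$-hard distribution exists, then there are a formula $W(k,u)$ of size at most $w^e$, with $|u|=w^3$, and a distribution $\nu$ on keys $k$, such that every matrix*
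$$\big(W(k_i,u_j)\big)_{i,j}$$
*with at most $w^c$ rows and columns is $w^c$-indistinguishable from uniform. Here the keys $k_i\sim\nu$ and the uniform strings $u_j$ are all independent.*

**Proof:** There is a formula $V(k,x)$ of size $w^{O(1)}$ that computes any given formula of size at most $w$ for a suitable setting of $k$. To build it, balance the given formula to depth $O(\log w)$ [24] and embed it in a complete binary tree. Key bits choose the operation at each node and the literal or constant at each leaf.

Let $\tau=w^2$. For $k=(k^1,\dots,k^\tau)$ and $u=(u^1,\dots,u^\tau)$, put
$$W(k,u)=\bigoplus_{r=1}^{\tau}V\big(k^r,S(u^r)\big).$$
Parity has formulas of quadratic size, so $W$ has size at most $w^e$ for an absolute constant $e$.

By Lemma 1, there is a distribution $\mu$ on formulas of size at most $w$ against which every predictor of size $w^{K-O(1)}$ without queries has average error above $1/(2w)$. Let $\nu$ consist of the keys of $\tau$ independent draws from $\mu$.

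Put $N=w^c$ and $x_j=(S(u_j^1),\dots,S(u_j^\tau))$. Apply Lemma 2 with $\eta=w^{-3c-3}$. Take $Z$ to be $N$ labeled examples of $f\sim\mu$ together with a challenge, and $\beta$ to be the label of the challenge. From $\tau$ copies of $Z$ one can assemble all the $x_j$ and all but one entry of a matrix row. The missing entry is the XOR of the $\tau$ challenge labels.

Fix any polynomial bound in $w$ on the size of tests, and take $K$ large enough. It follows that no entry of a row can be guessed from the $x_j$ and the earlier entries with advantage above
$$\xi=\exp(-w/2)+w^2\eta .$$
So a single row can be distinguished from uniform with advantage at most $N\xi$, even given all the $x_j$.

Now replace the rows by uniform rows one at a time. The entry $W(k_i,u_j)$ depends on $u_j$ only through $x_j$. The other rows can therefore be computed from the $x_j$ in size $N^2w^{O(1)}$, once their keys are fixed by averaging. In particular, the sampler is never inverted. The total advantage is at most $N^2\xi\le w^{-c}$. ∎

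Next we iterate $W$ along a tree, as in [14]. Outputs cannot serve as keys, since $\nu$ may not be samplable. We use them as inputs instead, as Damgård and Nielsen [8] do for weak pseudo-random functions, and read all keys from tables. As in [10], the cost of iterating is absorbed by running $W$ at a small security parameter.

**Lemma 6** *For all positive integers $\ell,c$ there is $K$ with the following property for all large $w$. Let $Q$ be the least power of two with $Q\ge w^{e\ell}$. If a $(w,K)$-hard distribution exists, then there is an $(\ell\log Q,\,Q^c)$-generator supported on formulas of size at most $3Q^2$.*

**Proof:** Let $\lambda=w^3$. Choose a uniform $u_0\in\{0,1\}^\lambda$ and independent keys $k(i,y,b)\sim\nu$ for $i\le\ell$, $y\in\{0,1\}^{\log Q}$ and $b\le\lambda$. On input $z=(z_1,\dots,z_\ell)$, with blocks of $\log Q$ bits, define
$$u_i=\big(W(k(i,z_i,b),\,u_{i-1})\big)_{b=1}^{\lambda}\qquad(1\le i\le\ell).$$
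Let $g(z)$ be the first bit of $u_\ell$.

Each bit of $k(i,z_i,b)$ is a function of $\log Q$ input bits, so it has a formula of size at most $3Q$. If $\sigma_i$ is the largest formula size of a bit of $u_i$, then $\sigma_0=1$ and $\sigma_i\le w^e\max(3Q,\sigma_{i-1})$. Hence $\sigma_\ell\le3Qw^{e\ell}\le3Q^2$.

In hybrid $i$, assign independent uniform values of $u_i$ to the $Q^i$ prefixes $(z_1,\dots,z_i)$, and compute the later levels as above. Hybrid 0 is the table of $g$, and hybrid $\ell$ is uniform.

In hybrid $i-1$, the level $i$ values form a matrix as in Lemma 5, with $Q\lambda$ rows and $Q^{i-1}$ columns. In hybrid $i$ that matrix is uniform. Once the later keys are fixed, a circuit of size $Q^{O(\ell)}$ computes the whole table from the matrix. All these quantities are polynomial in $w$. So Lemma 5, with a large enough exponent, bounds the advantage at each step by $Q^{-c}/\ell$. ∎

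## 4 Main Hardness Results

### 4.1 From Statistical Queries to Computation

**Definition 1** *Let $\chi_f=(-1)^f$ and $\langle f,f'\rangle=E_{D_n}[\chi_f\chi_{f'}]$. The* SQ dimension *[5] of $\mathcal C_{n,s}$ on $D_n$ is the largest $N$ for which there are $f_1,\dots,f_N\in\mathcal C_{n,s}$ with $|\langle f_i,f_j\rangle|\le1/N$ for all $i\ne j$. It is* polynomial *if it is at most $s^{O(1)}$ for all $s\ge n$.*

**Definition 2** *The* extension *$\mathcal C^+$ of $\mathcal C$ is the class in which $\mathcal C^+_{n,s}$ consists of the functions $g(f_1,\dots,f_t)$, where $t\le s$, each $f_i\in\mathcal C_{n,s}$, and $g$ has depth at most $d_1$ and size at most $s^{a_1}$.*

Members of the extension of $AC^0_d$ have depth at most $d+d_1$ and size at most $s^{a_1+3}$. So every kind of predictability passes from $AC^0_{d+d_1}$ to $(AC^0_d)^+$.

In [16], a universal hash function gathers the entropy of the distribution into a short index. A general class has no such function. We let members of the class play its role.

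**Lemma 7** *Assume U, and let $\mathcal C^+$ be weakly predictable with queries on $D$, with exponent $c$. Then for every constant $A$ and all large $s$, every tuple $h$ of at most $A\log s$ members of $\mathcal C_{n,s}$ satisfies $\mathrm{cp}(h(D_n))>9s^{-6c}$.*

**Proof:** Otherwise every value of $h(D_n)$ has probability at most $3s^{-3c}$. Apply Lemma 3 with $T=s^c$ and $\alpha=1$. Lemma 4 supplies a generator with a large enough polynomial $T'\ge s^{2c}$. On some member of $\mathcal C^+_{n,s}$, the predictor then has error at least $\frac12-\frac52s^{-2c}$. For large $s$ this exceeds $\frac12-s^{-c}$. ∎

**Lemma 8** *Let $\mathcal C_{n,s}$ have SQ dimension $N$ on $D_n$. For every $t$, some tuple $h$ of $t$ members satisfies*
$$\mathrm{cp}(h(D_n))\le(3/4)^t+8/N .$$

**Proof:** Let $f_1,\dots,f_N$ witness the dimension, and put
$$\kappa(x,y)=\frac1N\sum_i\chi_{f_i}(x)\chi_{f_i}(y).$$
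For independent $x,y\sim D_n$,
$$E[\kappa(x,y)^2]=\frac1{N^2}\sum_{i,j}\langle f_i,f_j\rangle^2\le\frac2N .$$
Hence $\kappa(x,y)>\frac12$ with probability at most $8/N$. Choose the $t$ components of $h$ independently and uniformly among the $f_i$. For fixed $x$ and $y$, the probability that $h(x)=h(y)$ is $((1+\kappa(x,y))/2)^t$. The bound therefore holds on average over $h$. ∎

**Theorem 1** *Assume U. Let $\mathcal C$ be any class and $D$ any distribution. If $\mathcal C^+$ is weakly predictable with queries on $D$, with exponent $c$, then $\mathcal C_{n,s}$ has SQ dimension at most $s^{6c}$ for all large $s$. In particular, $\mathcal C$ has polynomial SQ dimension on $D$.*

**Proof:** Suppose the dimension exceeds $s^{6c}$. Lemma 8 with $t=\lceil15c\log s\rceil$ gives collision probability at most $9s^{-6c}$. For large $s$ this contradicts Lemma 7. Only finitely many pairs $(n,s)$ remain, and each has finite dimension. ∎

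### 4.2 Boolean Formulas

The next theorem uses no unproved assumption.

**Theorem 2** *For non-uniform predictors, the following are equivalent.*

1. *Boolean formulas are weakly predictable with queries on some non-trivial distribution.*
2. *Boolean formulas are strongly predictable without queries on every formula-samplable distribution.*

**Proof:** The uniform distribution is non-trivial and formula-samplable, so 2 implies 1.

Suppose 1 holds on $D$ with exponent $c$, and put $\ell=30c$. We claim that for some $K$ and all large $w$, no distribution is $(w,K)$-hard.

Let $Q$ be as in Lemma 6, and put $m=\ell\log Q$ and $T=Q^{5c}$. A random $\mathbb F_2$-linear map $h:\{0,1\}^Q\to\{0,1\}^m$ identifies two distinct strings with probability $Q^{-\ell}$. Since $D$ is non-trivial, for large $w$ some such map satisfies
$$\mathrm{cp}(h(D_Q))\le\mathrm{cp}(D_Q)+Q^{-\ell}\le2T^{-6}.$$

Fix a power $T'$ of $Q$, with exponent depending only on $c$, that is at least $T^2$ and large enough for Lemma 3. Let $K$ be the constant that Lemma 6 gives for this exponent and $\ell$. If a $(w,K)$-hard distribution existed, we would have an $(m,T')$-generator $g$ with formulas of size at most $3Q^2$.

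Each bit of $h$ has a formula of size at most $Q^2$. So $g\circ h$ has $Q$ variables and size at most $3Q^4\le Q^5$, however large $\ell$ is. By 1, a predictor of size $T$ has error at most $\frac12-1/T$ on all these targets. Lemma 3, with $\alpha=1$ and $\theta=2T^{-3}$, gives error at least $\frac12-2T^{-2}$ on one of them. This contradiction proves the claim.

Now take a formula-samplable distribution and parameters $n,s,\epsilon$. Choose $w\le(s/\epsilon)^{O(1)}$ large enough for the claim and at least $s$, $1/\epsilon$, the seed length, and the formula size of the sampler. The distribution meets the first condition for being $(w,K)$-hard, so it fails the second. That is, a predictor of size $w^K$ without queries has error at most $1/w\le\epsilon$ on every formula of size at most $s$. ∎

## 5 Characterizations of Learnability

### 5.1 Weak Prediction

The converse to Theorem 1 is the covering argument of [5]. We give a version that, like the trivial algorithm of [16], uses a single example.

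**Lemma 9** *A class of polynomial SQ dimension on $D$ is weakly predictable on $D$ from one example and no queries.*

**Proof:** Let $N$ be the dimension of $\mathcal C_{n,s}$. Take a maximal subfamily whose pairwise correlations are at most $1/(N+1)$ in absolute value. It has at most $N$ members. Every $f\in\mathcal C_{n,s}$ has $|\langle f,f_i\rangle|>1/(N+1)$ for some member $f_i$.

The predictor picks a member $f_i$ at random, each with probability at least $1/(2N)$. Given the example $(y,f(y))$ and the challenge $x$, it outputs $f_i(x)\oplus f_i(y)\oplus f(y)$. The correlation of this guess with $f(x)$ is $E_i\langle f,f_i\rangle^2$. So its error is at most $\frac12-\frac14(N+1)^{-3}$. Its size is polynomial in $N$ and $s$. ∎

Applying Theorem 1 and Lemma 9 at every depth gives the characterization.

**Theorem 3** *Assume U. For every distribution $D$ and for non-uniform predictors, the following are equivalent.*

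1. *$AC^0$ is weakly predictable with queries on $D$.*
2. *Every $AC^0_d$ has polynomial SQ dimension on $D$.*
3. *$AC^0$ is weakly predictable on $D$ from one example and no queries.*

### 5.2 Prediction to Constant Error

Weak prediction can succeed because of a single heavy point, so accurate prediction needs a different criterion.

**Definition 3** *A tuple $h$ of members of $\mathcal C_{n,s}$ is an* $\epsilon$-index *if every $f\in\mathcal C_{n,s}$ agrees with some function of $h$ with probability at least $1-\epsilon$ under $D_n$. The class is* tabulable *on $D$ if, for every $\epsilon>0$, there is a constant $A$ such that every $\mathcal C_{n,s}$ has an $\epsilon$-index of length at most $A\log s$.*

**Lemma 10** *If $\mathcal C_{n,s}$ has no $\epsilon$-index of length less than $t$, then some tuple $h$ of $t$ members has $H(h(D_n))\ge2\epsilon t$.*

**Proof:** Begin with the empty tuple. If the current tuple $h$ is not an $\epsilon$-index, some $f$ differs from every function of $h$ with probability above $\epsilon$. A bit that is 1 with probability $p$ has entropy at least $2\min(p,1-p)$. Thus $H(f\mid h)\ge2\epsilon$. Append $f$ and repeat. ∎

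In particular, there is always an $\epsilon$-index of length at most $n/(2\epsilon)$. So bounded values of $n$ can be ignored when proving tabulability.

**Theorem 4** *Let $\mathcal C$ be a class and $D$ a distribution.*

1. *If $\mathcal C$ is tabulable on $D$, it is predictable to every constant error on $D$ without queries.*
2. *Assume U. If $\mathcal C^+$ is predictable to every constant error on $D$ with queries, then $\mathcal C$ is tabulable on $D$.*

*Hence, under U, $AC^0$ is non-uniformly predictable to every constant error on $D$, with or without queries, if and only if every $AC^0_d$ is tabulable on $D$.*

**Proof:** For 1, take an $\epsilon$-index $h$ of length $t\le A\log s$. Draw $O(2^t/\epsilon^2)$ examples. On challenge $x$, output the majority label among the examples with index $h(x)$, breaking ties arbitrarily. This minimizes empirical error over the $2^{2^t}$ functions of $h$. By Hoeffding's inequality and a union bound, the expected error is within $\epsilon$ of the best such function, and so is at most $2\epsilon$.

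For 2, fix $\epsilon$, and let predictors of size $T=s^c$ achieve error $\epsilon/4$ on $\mathcal C^+$. Put $t=\lceil(c+1)\epsilon^{-1}\log s\rceil$. Suppose there is no $\epsilon$-index of length less than $t$, and take $h$ from Lemma 10.

Let $\theta=2^{-\epsilon t}\le s^{-c-1}$, and define $\alpha$ as in Lemma 3. Fewer than $2^{\epsilon t}$ values have probability above $\theta$, so
$$2\epsilon t\le H(h(D_n))\le1+\epsilon t+\alpha t .$$
Thus $\alpha\ge\epsilon-1/t$. By Lemmas 3 and 4, the predictor has error at least $\epsilon/2-o(1)$ on some member of $\mathcal C^+_{n,s}$. For large $s$ this is a contradiction. ∎

The predictor in part 1 also works for arbitrary labels. Its error is then within $2\epsilon$ of the best concept in the class.

### 5.3 Entropy Does Not Suffice for $AC^0$

We now show that Renyi entropy determines neither whether $AC^0$ is hard nor the depth at which it becomes hard. We use two bounds of Linial, Mansour, and Nisan [17] for circuits of fixed depth $d$ and size $s$ on at most $s$ variables. Their average sensitivity is $O(\log^ds)$. Their correlation with the parity of $B$ bits is at most $s^{O(1)}2^{-\Omega(B^{1/d})}$.

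Fix $d\ge1$. For large $n$ put
$$L=\lfloor\log\log n\rfloor,\qquad\rho=2^{-L^2},\qquad\delta_j=\rho^j,\qquad B=\lceil\log n\rceil^{d+2}.$$
Arrange the coordinates into $M=\lfloor n\delta_L/B\rfloor=n^{1-o(1)}$ *bundles*. Each bundle consists of $1/\delta_L$ *groups* of $B$ bits. Leftover coordinates are always zero.

Label a complete $n$-ary tree of depth $L$ at random. At the root every group is *empty* and contains zeros. A node at level $j$ copies its parent. It then *fills* each empty group, independently with probability $\delta_j$, with a uniform string of even parity. This is the *even tree*. The *odd tree* differs only in using strings of odd parity at level $L$. Each tree defines a distribution, namely the label of a uniform leaf. We identify nodes with their labels when evaluating circuits.

The idea is that a small circuit can memorize only the top of the tree. The first level it cannot memorize masks the sparser levels below.

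**Lemma 11** *Let $f$ have size $s$, with $n\le s\le n^L$, and constant depth $d'$. For the odd tree assume $d'\le d$. Fix the levels above level $j$, where $1\le j<L$. If $v$ is a node at level $j$ and $x$ is a leaf below it, then $\Pr[f(v)\ne f(x)]=o(1)$, uniformly in $f$, $s$, $j$ and the fixed levels.*

**Proof:** Consider the even tree. For each group that is empty at the parent of $v$, choose in advance the string it will receive if it is filled on the path to $x$. Then $f$ becomes a circuit $\phi$, of no greater size or depth, in the bits indicating which groups are filled.

Give each of these groups an independent uniform threshold in $[0,1]$. We may take the filled groups at $v$ to be those with threshold at most $\delta_j$, and at $x$ those with threshold at most
$$p_1=1-\prod_{i=j}^{L}(1-\delta_i)\le(1+2\rho)\delta_j .$$

Let $I_p$ be the expected number of pivotal inputs of $\phi$ when each input is 1 independently with probability $p\le\frac12$. Such an input can be drawn by keeping each variable with probability $2p$, setting the others to zero, and choosing the kept ones uniformly. The restricted circuit has expected average sensitivity $2pI_p$. Hence $I_p=O(\log^{d'}s)/p$.

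As $p$ grows from $\delta_j$ to $p_1$, the expected number of changes in the value of $\phi$ is
$$\int_{\delta_j}^{p_1}I_p\,dp=O(\rho\log^{d'}s).$$
This is $o(1)$, because $\log s\le L\log n$ and $1/\rho$ exceeds every fixed power of $\log n$.

For the odd tree, condition on the levels above $L$ and on the set of groups filled at $x$. Change these groups from even to odd one at a time. Each change alters the probability by at most the largest correlation of a circuit of depth $d$ and size $s$ with the parity of $B$ bits. This is $o(1/n)$, since $B^{1/d}\ge(\log n)^{1+2/d}$. There are at most $n$ changes. ∎

**Lemma 12** *For either tree, the following hold with probability $1-o(1)$.*

1. *The $n^L$ leaves have distinct labels.*
2. *For every constant depth allowed in Lemma 11 and all $s\ge n$, any $t$ circuits of that depth and size $s$ have joint entropy at most $4\log s+t\cdot o(1)$ on a uniform leaf. The $o(1)$ term depends only on $n$ and the depth.*
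3. *In the odd tree, for every $1\le k\le L$, some tuple of $3k\lceil\log n\rceil$ circuits of depth $d+4$ and size $n^2$ has collision probability at most $n^{1-k}$.*

**Proof:** A group is filled by level $L-1$ with probability at most $2\rho$. The bundle size $1/\delta_L$ exceeds every fixed power of $\log n$. By the Chernoff bound, with probability $1-o(1)$ every bundle is at least half empty at every node of level $L-1$. For parts 1 and 3, fix levels $0,\dots,L-1$ with this property. The leaves are then independent.

For 1, a group that is empty at a leaf's parent takes any prescribed value at the leaf with probability at most $1-\delta_L/2$. So two leaves agree with probability at most $\exp(-M/4)$. Take a union bound over at most $n^{2L}$ pairs.

For 3, let $f_i$ be the OR of the parities of the groups in bundle $i$. A group parity is a tree of $d+2$ levels of parities of fan-in $\lceil\log n\rceil$. Writing these levels alternately in disjunctive and conjunctive normal form gives depth $d+3$. So $f_i$ has depth at most $d+4$ and size $n^{1+o(1)}$.

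The value $f_i$ is 1 exactly when level $L$ fills a group of bundle $i$. This has probability in $[\frac14,\frac34]$, independently across bundles and leaves. The first $3k\lceil\log n\rceil$ functions therefore have expected collision probability at most
$$n^{-L}+(3/4)^{3k\log n}\le2n^{-k}.$$
By Markov's inequality, part 3 fails with probability at most $2L/n$.

For 2, return to the unconditioned tree. Given $s$, let $j$ be least with $n^j\ge s^3$, so that $n^j\le s^4$. If $j\ge L$, there are at most $s^4$ leaves and the bound is immediate.

Otherwise, condition on the levels above $j$. The subtrees rooted at level $j$ are independent. For a circuit $f$, the fraction of leaves at which $f$ differs from its value at their level $j$ ancestor is thus an average of $n^j$ independent variables in $[0,1]$. It exceeds its mean by $1/\log n$ with probability at most $\exp(-2s^3/\log^2n)$. A union bound covers all $2^{O(s^2)}$ circuits of size $s$ and all $s\ge n$.

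By Lemma 11, each circuit of an allowed depth now agrees with a function of the ancestor on all but an $o(1)$ fraction of leaves. Its conditional entropy given the ancestor is therefore $o(1)$. The ancestor has entropy at most $4\log s$, and subadditivity gives the bound. ∎

**Theorem 5** *There are distributions $D^\infty,D^1,D^2,\dots$, each uniform on $n^{\lfloor\log\log n\rfloor}$ strings for large $n$, with the following properties for non-uniform predictors.*

1. *On $D^\infty$, all of $AC^0$ is predictable to every constant error without queries.*
2. *On $D^d$, the class $AC^0_d$ is predictable to every constant error without queries. Assuming U, the class $AC^0_{d+d_1+4}$ is not weakly predictable on $D^d$, even with queries.*

**Proof:** Fix trees satisfying Lemma 12. Use the even trees with $d=1$ for $D^\infty$, and the odd trees with parameter $d$ for $D^d$.

Fix $\epsilon$ and an allowed depth. If there is no $\epsilon$-index of length less than $t$, then Lemma 10 and part 2 of Lemma 12 give $2\epsilon t\le4\log s+\epsilon t$ for large $n$. So the class is tabulable, and part 1 of Theorem 4 gives the predictors.

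Suppose $AC^0_{d+d_1+4}$ were weakly predictable with queries on $D^d$. Then $(AC^0_{d+4})^+$ would be too, with some exponent $c$. Part 3 of Lemma 12, with $k=12c+2$, contradicts Lemma 7 at $s=n^2$. ∎

## 6 Additional Remarks

Hypothesis U cannot be substantially weakened in Theorem 3. Parities of $\lceil\log n\rceil^2$ variables have polynomial size circuits of depth 4 and are uncorrelated on the uniform distribution. So the equivalence in Theorem 3 implies that some depth is not weakly predictable there. After padding with unused variables, this is Hypothesis U for infinitely many $n$.

Lemma 6 also has a consequence for natural proofs [23]. Suppose that for some $\delta>0$ and all large $m$, a circuit of size $2^{O(m)}$ accepts a $2^{-O(m)}$ fraction of truth tables but rejects every function with a formula of size $2^{\delta m}$. It breaks the generator of Lemma 6 when $\ell>2/\delta$ and $c$ is large. So statement 2 of Theorem 2 holds. For non-uniform learners of formulas, this removes the membership queries from the conclusion of [7].

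Several questions remain open. Theorem 4 concerns constant error, and we have no characterization for $AC^0$ when the size must be polynomial in $1/\epsilon$. Theorems 1 and 4 lose $d_1$ layers, so they do not settle a single depth such as DNF. In Theorem 2 the distribution is fixed before the target and must be formula-samplable. We do not know whether either restriction can be removed; see [4] for evidence that samplability matters in learning. Finally, our predictors use advice, and we give no efficient way to find it.
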